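\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathbb A}
\newcommand{\U}{\mathbb U}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\T}{\mathbb T}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\rd}[1]{\langle #1\rangle}
\newcommand{\step}{\smallskip\noindent$\bullet$\ }

\title{A Converse to the Topological Separation Theorem\\
for Information Dependency Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a countable solvable Information Dependency Model, variables that are topologically separated by a set $W$ of agents are independent given the decisions of~$W$. We ask whether separation forces anything more. Let $X$ and $Y$ be the decisions of two parentless agents, and let $T$ summarize all that $W$ reveals about them, the three variables taking finitely many values. We prove that every strictly positive law under which $X$ and $Y$ are independent, and also independent given~$T$, arises exactly in this way from a causal model with finitely many agents and countable sets. Such laws with rational values, zeros allowed, arise from finite causal models. Hence no closed condition on the law of $(X,Y,T)$ can be added to the two independences. This converse fails under each of three restrictions. If the decision sets are finite, a Dehn invariant must vanish; for binary $X,Y$ and ternary $T$ in general position, this means that a cross-ratio of probabilities must be rational. If the graph is acyclic, or if the size of $W$ is bounded, an explicit sequence of laws on growing sets is missed by a total variation distance tending to one.
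\end{abstract}

\section{Introduction}

A causal model is tested through the constraints that its structure puts on data. The best known constraints are conditional independences, which one reads off the structure with a separation criterion. The scope of such a criterion depends both on the models to which it applies and on how much it allows one to conclude.

Heymann, De Lara and Chancelier~\cite{HDC} enlarged the class of models. Their Information Dependency Models, built on Witsenhausen's intrinsic model~\cite{Wit}, allow cycles and an order of play that changes with the configuration. They proved that, in countable solvable models, topological separation implies conditional independence. On a Directed Acyclic Graph (DAG), their criterion is equivalent to d-separation~\cite{DCH}.

We examine how far their conclusion can be strengthened. We work in the situation of their main cyclic example: two parentless variables $X$ and $Y$ act on a system, and they remain separated when a set $W$ of variables is observed. In a DAG, this says more than independence. The variables in $W$ can be revealed one at a time, each informing on $X$ alone or on $Y$ alone, and this restricts what $W$ can reveal in total. We show that, up to taking limits, the restriction disappears when one unobserved variable is allowed to determine the order of play.

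\paragraph{Related work and contributions.}
A channel that keeps two independent inputs independent is called a pseudotranscript in~\cite{PP}. Not every such channel comes from an exchange of messages. This is known from the theory of bi-martingales~\cite{AH} and from private computation, where Kushilevitz~\cite{Kus} and Beaver~\cite{Bea} settled the deterministic case. See~\cite{MPR} for approximate privacy, \cite{BKMN} for randomized outputs, and~\cite{Ye} for a recent comparison of protocols with rectangle partitions.

The closest representation theorem that we know is due to Akibue, Owari, Kato and Murao~\cite{AOKM}. They obtain every separable quantum operation, the quantum analogue of a pseudotranscript, from a feedback loop. Their loop is consistent for the chosen local operations but not for all, so it is not solvable in Witsenhausen's sense. They also show that, with one operation per party, consistency for all operations leaves only mixtures of one-way protocols. Solvable models are known in physics as process functions~\cite{BW}, and they have been related to product bases in~\cite{KB,Dou}, with one agent per party.

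Our results are the following.
\begin{itemize}
\item Theorem~\ref{th:converse} realizes every pseudotranscript on finite sets whose law is strictly positive or rational. The realization is exact, has finitely many agents, and is causal, hence solvable for all policies.
\item Theorem~\ref{th:finite} characterizes the laws that finite models realize. The obstruction is the invariant that Dehn~\cite{Dehn} used for dissections of rectangles. A different arithmetic obstruction for finite random sources appears in~\cite{KW}.
\item Theorem~\ref{th:lines} gives laws that causal models realize exactly, but whose distance to all laws realized by DAGs tends to one. The same holds against all solvable models with $|W|$ bounded. For DAGs, the qualitative gap follows from the classical arguments cited above; what we add is its size.
\end{itemize}

The first half of the paper contains the definitions (Sect.~\ref{sec:def}) and the results, with examples (Sect.~\ref{sec:results}). The second half introduces our tools (Sect.~\ref{sec:tilings}) and applies them to prove the theorems (Sect.~\ref{sec:proofs}).

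\section{Definition of realizable laws}
\label{sec:def}

In~\S\ref{sec:models}, we recall the models of~\cite{HDC}. In~\S\ref{sec:laws}, we say what it means for a model to realize a law.

\subsection{Information Dependency Models and topological separation}
\label{sec:models}

A \emph{model} has a finite set $\A$ of agents. Each agent $a$ has a nonempty countable decision set $\U_a$, a countable noise space $(\Omega_a,\PP_a)$ and an information field $\mathcal I_a$. The model is \emph{finite} if all the sets $\U_a$ and $\Omega_a$ are finite. We set $\Omega=\prod_a\Omega_a$, $\PP=\bigotimes_a\PP_a$ and $\mathbb H=\Omega\times\prod_a\U_a$. The field $\mathcal I_a$ is a $\sigma$-field on the configuration space $\mathbb H$ whose events depend on $\omega$ only through $\omega_a$. We say that $a$ \emph{observes} a function on $\mathbb H$ if this function generates~$\mathcal I_a$.

A \emph{policy} of $a$ is an $\mathcal I_a$-measurable map $\lambda_a:\mathbb H\to\U_a$. The model is \emph{solvable} if, for all policies and all $\omega$, the equations
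\[
u_a=\lambda_a(\omega,u),\qquad a\in\A,
\]
have exactly one solution, denoted by $U(\omega)$.

An agent $b$ is a \emph{predecessor} of $a$ if some policy of $a$ depends on $u_b$. A \emph{source} is an agent without predecessors. The model is \emph{sequential} if the predecessor relation is a DAG. It is \emph{causal} if one can attach an ordering of $\A$ to each configuration with the following property: for every list $(a_1,\dots,a_k)$ and every $H\in\mathcal I_{a_k}$, the set of configurations in $H$ whose ordering begins with this list is determined by $\omega,u_{a_1},\dots,u_{a_{k-1}}$. Sequential models are causal, and causal models are solvable~\cite{Wit}.

Let $W\subset\A$. The \emph{closure} $\overline B$ of $B\subset\A$ is the smallest set that contains $B$ and all the predecessors, outside $W$, of its own elements. Two agents $\mathsf x,\mathsf y\notin W$ are \emph{topologically separated} by $W$ if there is a splitting $W=W_1\sqcup W_2$ such that the sets
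\begin{equation}
\label{eq:closures}
\A_1=\overline{\{\mathsf x\}\cup W_1}
\quad\text{and}\quad
\A_2=\overline{\{\mathsf y\}\cup W_2}
\end{equation}
are disjoint. This is the notion of~\cite{HDC}, with the whole of $\mathbb H$ as context.

\subsection{Admissible laws and realizations}
\label{sec:laws}

Let $P$ be the law of a triple $(X,Y,T)$ with values in a finite product $\X\times\Y\times\T$.

\begin{definition}[Realization]
\label{de:realization}
A \emph{realization} of $P$ consists of a solvable model, a policy for each agent, two sources $\mathsf x,\mathsf y$ that are topologically separated by a set $W$, and a map $\theta:\U_W\to\T$, such that
\begin{enumerate}
\item[(a)] $(U_{\mathsf x},U_{\mathsf y},\theta(U_W))$ has law $P$;
\item[(b)] $(U_{\mathsf x},U_{\mathsf y})$ and $U_W$ are independent given $\theta(U_W)$.
\end{enumerate}
We then write $X,Y,T$ for the three variables in~(a).
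\end{definition}

Condition~(b) says that conditioning on $U_W$ and conditioning on $T$ have the same effect on the sources. Without it every law with independent $X$ and $Y$ would qualify, since $W$ could contain copies of both.

We call $P$ \emph{admissible} if $X$ and $Y$ are independent, and also independent given~$T$. By the separation theorem of~\cite{HDC}, every realizable law is admissible; we rederive this in~\S\ref{sec:freezing}. For an admissible $P$, we discard the values of $X$, $Y$ and $T$ that have probability zero, and we set
\[
f_t(x)=P(t\mid x),\qquad g_t(y)=P(y\mid t)/P(y).
\]
Then $P(t\mid x,y)=f_t(x)g_t(y)$, and
\begin{equation}
\label{eq:sums}
\sum_t f_t(x)g_t(y)=1,\qquad \sum_t f_t(x)=1,\qquad \sum_t P(t)g_t(y)=1.
\end{equation}
When the sources have the right laws, conditions (a) and (b) amount to the existence of numbers $c_v\ge0$, $v\in\U_W$, such that
\begin{equation}
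\label{eq:realization}
\PP(U_W=v\mid x,y)=c_v\,f_{\theta(v)}(x)\,g_{\theta(v)}(y),
\qquad \sum_{v:\,\theta(v)=t}c_v=1\quad(t\in\T).
\end{equation}

\section{Independence, realization and obstructions}
\label{sec:results}

In~\S\ref{sec:converse}, we state the converse to the separation theorem. We then show that it needs infinite decision sets (\S\ref{sec:finite}), a variable order of play and an unbounded number of agents (\S\ref{sec:lines}).

\subsection{Realization by causal models}
\label{sec:converse}

\begin{theorem}[Converse to topological separation]
\label{th:converse}
Let $P$ be an admissible law.
\begin{enumerate}
\item[(i)] If $P$ is strictly positive, it has a causal realization.
\item[(ii)] If $P$ has rational values, it has a finite causal realization.
\item[(iii)] In all cases, $P$ is a limit of laws that have causal realizations.
\end{enumerate}
In these realizations, the order of play depends only on the decision of one agent outside~$W$.
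\end{theorem}

Thus a strictly positive law is realizable if and only if it is admissible. Moreover, any closed condition on the law of $(X,Y,T)$ that holds in all causal realizations already follows from the two independences.

\begin{example}[Hiding the order of play]
Let $X$ and $Y$ be independent and uniform on $\{1,2,3\}$, and let $T$ be the entry in row $X$ and column $Y$ of
\[
\begin{pmatrix}
\mathrm A&\mathrm A&\mathrm B\\
\mathrm D&\mathrm E&\mathrm B\\
\mathrm D&\mathrm C&\mathrm C
\end{pmatrix}.
\]
This is the standard function without a private protocol~\cite{Kus,Bea}. Give each letter two agents. The first knows $X$, and may ask whether the letter occurs in column~$Y$. The second knows $Y$, and answers.

The letters of row $X$ are asked first, and the only positive answer is~$T$. Next, the remaining letters that share a row with $T$ are asked, although their answers are known to be negative. For $(X,Y)=(1,3)$, the questions are $\mathrm A,\mathrm B$ and then $\mathrm D,\mathrm E$. For $(X,Y)=(2,3)$, they are $\mathrm D,\mathrm E,\mathrm B$ and then~$\mathrm A$. The two runs differ in their order, but the ten agents end with the same decisions. These decisions reveal $T$ and nothing else.
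\end{example}

\subsection{Finite or countable? An arithmetic obstruction}
\label{sec:finite}

Although $X$, $Y$ and $T$ are finite, Theorem~\ref{th:converse}(i) uses infinite decision sets. The next result says exactly when they are needed.

\begin{theorem}[Finite realizations]
\label{th:finite}
For an admissible law $P$, the following are equivalent.
\begin{enumerate}
\item[(i)] $P$ has a realization in which $U_W$ has finite support.
\item[(ii)] $P$ has a finite causal realization.
\item[(iii)] There are finitely many triples $(t_\ell,\alpha_\ell,\beta_\ell)\in\T\times(0,\infty)^2$ such that $\sum_{\ell:\,t_\ell=t}\alpha_\ell\beta_\ell=1$ for all $t$ and, for all $x$ and $y$,
\begin{equation}
\label{eq:dehn}
\sum_\ell \bigl(\alpha_\ell f_{t_\ell}(x)\bigr)\otimes\bigl(\beta_\ell g_{t_\ell}(y)\bigr)=1\otimes1
\quad\text{in }\RR\otimes_\QQ\RR .
\end{equation}
\end{enumerate}
\end{theorem}

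\begin{corollary}
\label{co:cross}
Let $P$ be admissible, with $\X=\Y=\{0,1\}$ and $\T=\{1,2,3\}$. Set
\[
p_t=P(X=1\mid t)-P(X=1),\qquad q_t=P(Y=1\mid t)-P(Y=1).
\]
Suppose that $0,p_1,p_2,p_3$ are distinct, and that $0,q_1,q_2,q_3$ are distinct. Then $P$ has a finite realization if and only if the cross-ratio
\[
\chi=\frac{p_2(p_3-p_1)}{p_3(p_2-p_1)}
\]
is rational.
\end{corollary}

\begin{example}[A law that needs infinite sets]
Let $T$ be uniform on $\{1,2,3\}$. Given $T=t$, let $X$ and $Y$ be independent bits with means $\frac12+p_t$ and $\frac12+q_t$, where
\[
p=\tfrac1{10}\bigl(1,\ \sqrt2,\ -1-\sqrt2\bigr),\qquad
q=\tfrac1{10}\bigl(-1-2\sqrt2,\ 2+\sqrt2,\ \sqrt2-1\bigr).
\]
This law is strictly positive, and it is admissible because $\sum p_t=\sum q_t=\sum p_tq_t=0$. It therefore has a causal realization. Since $\chi=2+2\sqrt2$, it has no finite realization, whatever the number of agents and the real noise probabilities.
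\end{example}

\subsection{Lower bounds for DAGs and for small conditioning sets}
\label{sec:lines}

Let $n\ge4$ be a power of two, and split the field $\mathbb F_n$ into two halves. Let $\X$ be the set of lines of the plane $\T=\mathbb F_n^2$ with slope in the first half, and $\Y$ the set of lines with slope in the second half. We denote by $P_n$ the law of $(X,Y,T)$ when $X$ and $Y$ are independent and uniform, and $T$ is their intersection point. This is a finite version of Spirtes's example~\cite{Spi}, which is discussed in~\cite{HDC}. Points and lines also serve to test information inequalities in~\cite{KR}.

Given $T$, the two lines are independent, and each is uniform on $n/2$ lines. So $P_n$ is admissible and rational, and it has a finite causal realization. We write $d_{\rm TV}(P,Q)=\max_E|P(E)-Q(E)|$.

\begin{theorem}[Lower bounds]
\label{th:lines}
Let $Q$ be a law on the same sets as $P_n$, with a realization whose conditioning set is~$W$. Then
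\[
d_{\rm TV}(P_n,Q)\ \ge\ 1-22\,|W|!\;n^{-1/7}.
\]
If the realization is sequential then, whatever the size of $W$,
\[
d_{\rm TV}(P_n,Q)\ \ge\ 1-21\,n^{-1/6}.
\]
\end{theorem}

In particular, every realization of $P_n$ has $|W|\ge(\frac17-o(1))\log n/\log\log n$. This bound covers noncausal models and infinite decision sets.

\section{Presentation of tilings and formal covers}
\label{sec:tilings}

In~\S\ref{sec:freezing}, we describe what solvability and separation imply. In~\S\ref{sec:ranked}, we go the other way and build a causal model from a tiling. In~\S\ref{sec:covers}, we build tilings from algebraic identities.

\subsection{Topological separation implies a partition into rectangles}
\label{sec:freezing}

Consider a solvable model with policies $\lambda$, and two sources that are separated by~$W$. With the notation~\eqref{eq:closures}, the noises $\xi_1=\omega_{\A_1}$ and $\xi_2=\omega_{\A_2}$ are independent, $X$ is a function of $\xi_1$, and $Y$ is a function of~$\xi_2$. For $v\in\U_W$, let $h(\omega,v)$ be the configuration that solves the equations when each $a\in W$ uses the constant policy~$v_a$. We set $\Phi_a(\omega,v)=\lambda_a(h(\omega,v))$ for $a\in W$.

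\begin{lemma}
\label{le:freezing}
The following hold for all $\omega$ and $v$.
\begin{enumerate}
\item[(a)] For $a\in W_i$, the value $\Phi_a(\omega,v)$ depends only on $(\xi_i,v)$.
\item[(b)] $U_W(\omega)=v$ if and only if $\Phi_a(\omega,v)=v_a$ for all $a\in W$.
\item[(c)] If $U_W(\omega)\ne v$, some $a\in W$ satisfies $\Phi_a(\omega,v)=U_a(\omega)\ne v_a$.
\end{enumerate}
\end{lemma}

Items (a) and (b) are a form of the factorization in~\cite{HDC}. Item~(c) is the analogue of a basic property of unique sink orientations~\cite{SW}.

\begin{proof}
(a) The predecessors of the agents of $\A_i$ lie in $\A_i\cup W$. So the equations of $\A_i\setminus W$ involve only $\xi_i$, $v$ and $u_{\A_i\setminus W}$. They have a unique solution, as we see by giving constant policies to all other agents. This solution is a function of $(\xi_i,v)$, and hence so is $\Phi_a$.

(b) If $U_W(\omega)=v$, then $(\omega,U(\omega))$ solves the modified equations, so it equals $h(\omega,v)$. Conversely, if $\Phi_a(\omega,v)=v_a$ for all $a\in W$, then $h(\omega,v)$ solves the original equations.

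(c) Fix $\omega$ and let $u=U(\omega)$. For $a\in W$, replace $\lambda_a$ by the policy that plays $u_a$ where $\lambda_a=u_a$, and $v_a$ elsewhere. Then $(\omega,u)$ is still a solution. If (c) failed, $h(\omega,v)$ would be a second solution, contrary to solvability.
\end{proof}

By (a) and (b), each event $\{U_W=v\}$ is a rectangle $\{\xi_1\in A_v,\ \xi_2\in B_v\}$. So $X$ and $Y$ are independent given $U_W$, and realizable laws are admissible.

\subsection{A ranked tiling implies a causal realization}
\label{sec:ranked}

In the rest of Sect.~\ref{sec:tilings}, the law $P$ is admissible.

\begin{definition}[Ranked tiling]
Let $R$ and $S$ be countable sets, equipped with probabilities $(\mu_x)_{x\in\X}$ and $(\nu_y)_{y\in\Y}$ respectively. A \emph{tiling} for $P$ is a partition of $R\times S$ into nonempty rectangles $\tau=A_\tau\times B_\tau$, each with a type $t(\tau)\in\T$ and a weight $c_\tau\ge0$, such that
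\begin{equation}
\label{eq:tiling}
\mu_x(A_\tau)\,\nu_y(B_\tau)=c_\tau f_{t(\tau)}(x)g_{t(\tau)}(y),
\qquad\sum_{\tau:\,t(\tau)=t}c_\tau=1\quad(t\in\T).
\end{equation}
Two distinct tiles are \emph{neighbours} if $A_\tau\cap A_{\tau'}\ne\emptyset$, which forces $B_\tau\cap B_{\tau'}=\emptyset$. A \emph{ranking} gives each tile a rank in a finite set $\{1,\dots,K\}$, so that neighbours have different ranks and each tile has at most one neighbour of each lower rank.
\end{definition}

\begin{lemma}
\label{le:model}
If $P$ has a ranked tiling, it has a causal realization with $|W|=2K$, in which the order of play depends only on the decision of one agent outside~$W$. If there are finitely many tiles, the realization can be taken finite.
\end{lemma}

\begin{proof}
For $r\in R$, the tiles $\tau$ with $r\in A_\tau$ have distinct ranks. Let $D(r)$ be the set of these ranks, and $\tau_k(r)$ the tile of rank $k\in D(r)$. Let $\prec_r$ be the order on $\{1,\dots,K\}$ that lists $D(r)$ increasingly, and then the other ranks increasingly.

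\step First, we define the model. The sources $\mathsf x$ and $\mathsf y$ draw $X$ and~$Y$. An agent $\mathsf r$, with decision set $R$, observes $u_{\mathsf x}$ and a noise in $R^\X$ of law $\bigotimes_x\mu_x$. An agent $\mathsf s$, with decision set $S$, observes $u_{\mathsf y}$ and a noise of law $\bigotimes_y\nu_y$. For each $k\le K$, there are two agents without noise:
\begin{itemize}
\item[--] $\mathsf a_k$ observes $r=u_{\mathsf r}$ and $(u_{\mathsf b_j})_{j\prec_r k}$, and plays a tile or a blank symbol $\bot$;
\item[--] $\mathsf b_k$ observes $s=u_{\mathsf s}$ and $u_{\mathsf a_k}$, and plays $0$ or $1$.
\end{itemize}
Order the agents as $\mathsf x,\mathsf y,\mathsf r,\mathsf s$, followed by the pairs $(\mathsf a_k,\mathsf b_k)$ in the order~$\prec_r$. This ordering depends only on $u_{\mathsf r}$, and each agent observes only earlier decisions. So the model is causal.

Let $W_1=\{\mathsf a_k\}_k$ and $W_2=\{\mathsf b_k\}_k$. The closures~\eqref{eq:closures} are contained in $\{\mathsf x,\mathsf r\}\cup W_1$ and $\{\mathsf y,\mathsf s\}\cup W_2$. So $W=W_1\cup W_2$ separates the sources.

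\step Second, we choose the policies. The agents $\mathsf r$ and $\mathsf s$ play the coordinates of their noises indexed by $u_{\mathsf x}$ and~$u_{\mathsf y}$. The agent $\mathsf b_k$ plays $1$ exactly when $u_{\mathsf a_k}$ is a tile $\tau$ with $s\in B_\tau$.

For a tile $\tau$ of rank $k^*$, we set $Q_{k^*}(\tau)=\tau$. For $k<k^*$, we let $Q_k(\tau)$ be the neighbour of $\tau$ of rank $k$, if there is one. In all other cases, $Q_k(\tau)=\bot$. If $\mathsf a_k$ observes $u_{\mathsf b_j}=1$ for some $j\in D(r)$, it takes the first such $j$ and plays $Q_k(\tau_j(r))$. Otherwise, it plays $\tau_k(r)$ if $k\in D(r)$, and $\bot$ if not.

\step Third, we compute $U_W$. Let $\tau$ be the tile that contains $(r,s)$, and $k^*$ its rank. We follow the order~$\prec_r$. If $k\prec_r k^*$, then $k\in D(r)$ and $k<k^*$. The agent $\mathsf a_k$ plays $\tau_k(r)$, which is the neighbour $Q_k(\tau)$, and the answer is~$0$. Then $\mathsf a_{k^*}$ plays $\tau$, and the answer is~$1$. Each later $\mathsf a_k$ plays $Q_k(\tau)$, which is blank or a neighbour of $\tau$, and the answer is~$0$. Therefore
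\[
U_W=\bigl(Q_k(\tau),\,1_{k=k^*}\bigr)_{k\le K}
\]
is an injective function of~$\tau$. We let $\theta$ return $t(\tau)$, and~\eqref{eq:tiling} becomes~\eqref{eq:realization}.

If there are finitely many tiles, we first identify the points of $R$ that belong to the same sets $A_\tau$, and likewise in~$S$. All the sets are then finite.
\end{proof}

\subsection{A formal cover implies a ranked tiling}
\label{sec:covers}

We equip $\Sigma=\{1,2,\dots\}$ with the law that gives mass $2^{-\sigma}$ to~$\sigma$. For $z\in(0,1)$, a binary expansion of $z$ provides a set $I_z\subset\Sigma$ of probability~$z$.

Let $\Lambda$ be the $\QQ$-vector space whose basis consists of $1$ and of formal symbols $\iota_z$, $z\in(0,1)$. For $G=G^0+\sum_zG^z\iota_z\in\Lambda$, we define
\[
G|_\sigma=G^0+\sum_zG^z\,1_{\sigma\in I_z},\qquad
\bar G=G^0+\sum_zG^z z,\qquad
\|G\|=|G^0|+\sum_z|G^z| .
\]
So $\bar G$ is the mean of $G|_\sigma$. We use the same norm for expressions with real coefficients. We call $G$ \emph{positive} if $G^0\ge\sum_z|G^z|$. This holds whenever $\|G-\zeta\|\le\zeta$ for some real~$\zeta$. For $F:R\to\QQ$, we write $\bar F(x)=\int F\,d\mu_x$.

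\begin{definition}[Formal cover]
A \emph{formal cover} for $P$ consists of a countable set $R$ with probabilities $(\mu_x)$, and of a set of labels. Each label $\ell$ has a type $t_\ell\in\T$, a function $F_\ell:R\to\QQ_{\ge0}$ and a vector $G_\ell\in\Lambda^\Y$ with positive entries. We require that
\begin{enumerate}
\item[(C1)] the labels are divided into levels $0,1,2,\dots$ of bounded finite size, and $F_\ell F_{\ell'}=0$ whenever the levels of $\ell$ and $\ell'$ are both nonzero and differ by at least~$2$;
\item[(C2)] the values of all $F_\ell$ and the coefficients of all $G_\ell$ have a common denominator;
\item[(C3)] $\sum_\ell F_\ell(r)G_\ell(y)=1$ in $\Lambda$, for all $r$ and $y$;
\item[(C4)] $\bar F_\ell(x)\bar G_\ell(y)=c_\ell f_{t_\ell}(x)g_{t_\ell}(y)$ for numbers $c_\ell$ with $\sum_{\ell:\,t_\ell=t}c_\ell=1$ for all~$t$.
\end{enumerate}
\end{definition}

By (C1), the sum in (C3) has finitely many nonzero terms.

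\begin{lemma}
\label{le:cover}
A formal cover yields a ranked tiling. Finitely many labels yield finitely many tiles.
\end{lemma}

\begin{proof}
We discard the labels with $F_\ell=0$ or $G_\ell=0$. We multiply all $F_\ell$ and $G_\ell$ by a common denominator $d$, and set $M=d^2$. All coefficients are now integers, the sum in (C3) equals $M$, and $\bar F_\ell\bar G_\ell=Mc_\ell f_{t_\ell}g_{t_\ell}$.

\step First, we cut the labels into pieces. To $G_\ell(y)=G^0+\sum_zG^z\iota_z$ we attach a list of nonempty subsets of $\Sigma$, each with a formal weight:
\begin{itemize}
\item[--] $G^z$ pieces $I_z$, of weight $\iota_z$, for each $z$ with $G^z>0$;
\item[--] $|G^z|$ pieces $\Sigma\setminus I_z$, of weight $1-\iota_z$, for each $z$ with $G^z<0$;
\item[--] $G^0-\sum_{z:\,G^z<0}|G^z|$ pieces $\Sigma$, of weight $1$.
\end{itemize}
The weights add up to $G_\ell(y)$, and the probabilities add up to $\bar G_\ell(y)$.

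Fix $r$, and take $F_\ell(r)$ copies of each label~$\ell$. For each $y$, the pieces of all the copies have total weight~$M$. The coefficient of $\iota_z$ shows that the weights $\iota_z$ and $1-\iota_z$ occur equally often, so we match these pieces in pairs. The constant coefficient shows that there are $M$ pairs and full pieces in all. We call them \emph{bundles} and number them from $1$ to~$M$. Each bundle is a partition of~$\Sigma$. No bundle contains two pieces of the same copy, because no list contains both weights $\iota_z$ and $1-\iota_z$.

\step Second, we place the bundles at random. Let $S=\Y\times\{1,\dots,M\}\times\Sigma$, and let $\nu_y$ be the product of the Dirac mass at $y$, the uniform law and the law of~$\Sigma$. A \emph{placement} $\kappa$ of $\ell$ is the choice, for each $y$, of an injection $\kappa_y$ from the list of $G_\ell(y)$ to $\{1,\dots,M\}$. The number $m_\ell$ of placements satisfies $1\le m_\ell\le(M!)^{|\Y|}$. We set
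\[
B_{\ell,\kappa}=\{(y,\kappa_y(I),\sigma):\ y\in\Y,\ I\text{ a piece of }G_\ell(y),\ \sigma\in I\}.
\]
This set is nonempty, and $\nu_y(B_{\ell,\kappa})=\bar G_\ell(y)/M$.

We enlarge $r$ to $(r,\pi)$, where $\pi=(\pi_y)_y$ consists of uniform permutations of $\{1,\dots,M\}$, independent of each other and of~$r$. Sending the $i$th bundle for $y$ to the position $\pi_y(i)$ gives each copy a placement. The corresponding sets $B_{\ell,\kappa}$ partition $S$; in particular, two copies of $\ell$ never receive the same placement.

Let $A_{\ell,\kappa}$ be the set of pairs $(r,\pi)$ for which some copy of $\ell$ receives~$\kappa$. The rectangles $A_{\ell,\kappa}\times B_{\ell,\kappa}$ then form a partition. The placement of each copy is uniform, since its pieces lie in distinct bundles. So $A_{\ell,\kappa}$ has probability $\bar F_\ell(x)/m_\ell$ given~$x$. We obtain~\eqref{eq:tiling}, with type $t_\ell$ and weight $c_\ell/m_\ell$.

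\step Third, we rank the tiles. Each level yields at most $C$ tiles, for some constant~$C$. We give the $i$th tile of level $0$ the rank $i$, and the $i$th tile of level $j\ge1$ the rank $C+(j\bmod 3)C+i$. Two distinct tiles of the same rank have nonzero levels that differ by at least~$3$. By (C1), they are not neighbours, and any common neighbour has level~$0$, hence a rank lower than theirs. So this is a ranking.
\end{proof}

\section{Proofs of the main results}
\label{sec:proofs}

We prove Theorem~\ref{th:converse} in~\S\ref{sec:proof1}, Theorem~\ref{th:finite} and its corollary in~\S\ref{sec:proof2}, and Theorem~\ref{th:lines} in~\S\ref{sec:proof3}.

The first two proofs use an unbiased rounding. Given an integer $N\ge1$ and a real $\zeta$, we write $N\zeta=m+z$ with $m\in\mathbb Z$ and $z\in[0,1)$, and we set $\rd\zeta=(m+\iota_z)/N\in\Lambda$, where $\iota_0=0$. Then
\begin{equation}
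\label{eq:rounding}
\overline{\rd\zeta}=\zeta,\qquad\|\rd\zeta-\zeta\|\le2/N .
\end{equation}
Vectors are rounded entry by entry.

\subsection{Positive or rational admissible laws are realizable}
\label{sec:proof1}

For a positive law, we round the first identity in~\eqref{eq:sums}. We spread the rounding error over infinitely many levels, with a bounded number of terms on each, and we absorb each term in a pair of labels.

\begin{proof}[Proof of Theorem~\ref{th:converse}]
By Lemmas~\ref{le:model} and~\ref{le:cover}, it is enough to find formal covers. For~(ii), we take $R=\X$, with $\mu_x$ the Dirac mass at $x$, and one label $(f_t,g_t)$ of level $0$ for each~$t$.

Item~(iii) follows from~(i). Indeed, replace $X$ and $Y$, independently and with a small probability, by independent uniform variables. This preserves admissibility and makes the law strictly positive.

We prove (i) in four steps. Let $N=L^3$, where $L$ is a large integer. The constants in $O(\cdot)$ depend only on~$P$.

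\step First, we fix the notation. Let $R=\X\times\Sigma\times\Sigma$, with points $r=(x,J,\sigma)$. Under $\mu_x$, the first coordinate is $x$, and $J,\sigma$ are independent with the law of~$\Sigma$. For $f\in\RR^\X$, we set $[f](r)=\rd{f(x)}|_\sigma$. We set $e_0=w_0=1$ and, for $j\ge1$, $e_j=1_{J=j}$ and $w_j=e_j+e_{j+1}$. Then
\begin{equation}
\label{eq:means}
\overline{e_j[f]}=2^{-j}f\quad(j\ge0),\qquad |[f](r)-f(x)|\le1/N .
\end{equation}
For $F:R\to\QQ$ and $H\in\Lambda^\Y$, the product $FH$ is the map $(r,y)\mapsto F(r)H(y)$. We call it a \emph{correction of level $j$ and type $t$} if
\begin{itemize}
\item[--] the values of $F$ and the coefficients of $H$ lie in $N^{-1}\mathbb Z$;
\item[--] $|F(r)|$ and $\|H(y)\|$ are $O(1)$, and $F$ vanishes wherever $w_j$ does;
\item[--] $\bar F\in\RR f_t$ and $\bar H\in\RR g_t$, and at least one of these two vectors is zero.
\end{itemize}
The next two steps show that
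\begin{equation}
\label{eq:corrections}
1=\sum_t[f_t]\rd{g_t}+\frac1N\sum_{j\ge0}\bigl(\text{a sum of $O(1)$ corrections of level $j$}\bigr).
\end{equation}

\step Second, we isolate the irrational part of the error. Choose a basis $(g_k)$ of the span of the $g_t$, with $k$ ranging over a subset of~$\T$. By~\eqref{eq:sums}, the vector $1-g_t$ lies in this span, and $\sum_tf_t(x)(1-g_t)=0$. So there are reals $c_{tk}$ with
\[
1-g_t=\sum_kc_{tk}\,g_k,\qquad\sum_tc_{tk}\,f_t=0 .
\]
Write $Nc_{tk}=m_{tk}+\gamma_{tk}$, with $m_{tk}\in\mathbb Z$ and $\gamma_{tk}\in[0,1)$. We define
\begin{align*}
F_*&=N\Bigl(1-\sum_t[f_t]\Bigr),
&H_*&=1-\sum_t\rd{P(t)g_t},\\
F_k&=\sum_t\bigl(m_{tk}[f_t]+[\gamma_{tk}f_t]\bigr),
&H_t&=N\bigl(1-\rd{g_t}\bigr)-\sum_k\bigl(m_{tk}\rd{g_k}+\rd{\gamma_{tk}g_k}\bigr).
\end{align*}
Each of these four expressions becomes zero when the rounding brackets are erased, and its coefficients are $O(N)$. By~\eqref{eq:rounding} and~\eqref{eq:means}, each has mean zero and size $O(1)$. Expanding, we get
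\begin{align*}
N\Bigl(1-\sum_t[f_t]\rd{g_t}\Bigr)
={}&F_*H_*+\sum_tF_*\rd{P(t)g_t}+\sum_t[f_t]H_t+\sum_kF_k\rd{g_k}\\
&+\sum_{t,k}\bigl([f_t]\rd{\gamma_{tk}g_k}-[\gamma_{tk}f_t]\rd{g_k}\bigr).
\end{align*}
Every term on the right of the first line is a correction of level~$0$.

\step Third, we treat the second line. Fix $t,k$, and write $f=f_t$ and $g=g_k$. Starting from $\gamma_0=\gamma_{tk}$, define $\varepsilon_j\in\{0,1\}$ and $\gamma_{j+1}\in[0,1)$ by $2\gamma_j=\varepsilon_j+\gamma_{j+1}$. Let
\[
E_j=e_j\bigl([f]\rd{\gamma_jg}-[\gamma_jf]\rd g\bigr).
\]
The term to be treated is $E_0$. At each point of $R$, we have $E_j=0$ for $j>J$, so $E_0=\sum_{j\ge0}(E_j-E_{j+1})$. Moreover,
\begin{align*}
E_j-E_{j+1}={}&\bigl((e_j-2e_{j+1})[f]\bigr)\,\rd{\gamma_jg}\\
&+\bigl(e_{j+1}[f]\bigr)\,\bigl(2\rd{\gamma_jg}-\rd{\gamma_{j+1}g}-\varepsilon_j\rd g\bigr)\\
&+\bigl(e_{j+1}[\gamma_{j+1}f]+\varepsilon_je_{j+1}[f]-e_j[\gamma_jf]\bigr)\,\rd g .
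\end{align*}
In the first and third products, the left factor has mean zero by~\eqref{eq:means}. These are corrections of level $j$ and type~$k$. In the second product, the right factor has mean zero. It is a correction of level $j$ and type~$t$. This proves~\eqref{eq:corrections}.

\step Fourth, we define the labels. For each correction $FH$ in~\eqref{eq:corrections}, of level $j$ and type $t$, we create two labels of the same level and type:
\[
F^\pm=\frac1{2L}\Bigl(w_j[f_t]\pm\frac FL\Bigr),\qquad
G^\pm=\rd{g_t}\pm\frac HL .
\]
They satisfy
\begin{equation}
\label{eq:absorb}
F^+G^++F^-G^-=\frac{w_j}L\,[f_t]\rd{g_t}+\frac1N\,FH .
\end{equation}
Let $\Delta_t$ be the sum of $w_j$ over all the corrections of type~$t$. It is a function of $J$, and it is $O(1)$ because only the levels $0$, $J-1$ and $J$ contribute. For each $t$, we add the label
\[
\bigl((1-\Delta_t/L)[f_t],\ \rd{g_t}\bigr),
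\]
of level $0$ and type~$t$.

As $P$ is strictly positive, all $f_t(x)$ and $g_t(y)$ are bounded below by a positive constant. So, for large $L$, the functions of all labels are nonnegative and their vectors have positive entries. Condition (C1) follows from the supports of the $w_j$. Condition (C2) holds with the denominator $2L^2N$. Condition (C3) follows from~\eqref{eq:corrections} and~\eqref{eq:absorb}.

Finally, the two means of a label of type $t$ are proportional to $f_t$ and~$g_t$. Every correction has $\bar F\bar H=0$. Taking means in~\eqref{eq:absorb}, we find that the products of means over the labels of type $t$ add up to $f_tg_t$. This is~(C4).
\end{proof}

\subsection{Finite realizability is equivalent to a tensor identity}
\label{sec:proof2}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
Clearly (ii) implies (i).

\step Suppose (i), and restrict $\xi_1$ and $\xi_2$ to their supports. By~\S\ref{sec:freezing}, the product of the supports is partitioned into finitely many nonempty rectangles $A_v\times B_v$. Let $\mu_x$ and $\nu_y$ be the laws of $\xi_1$ given $X=x$ and of $\xi_2$ given $Y=y$. By~\eqref{eq:realization}, we have $\mu_x(A_v)\nu_y(B_v)=c_vf_{\theta(v)}(x)g_{\theta(v)}(y)$ with $c_v>0$. Hence
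\[
\mu_x(A_v)=\alpha_vf_{\theta(v)}(x),\qquad\nu_y(B_v)=\beta_vg_{\theta(v)}(y),
\]
where $\alpha_v,\beta_v>0$ and $\alpha_v\beta_v=c_v$. Let $A$ and $B$ range over the atoms of the finite algebras generated by the $A_v$ and by the~$B_v$. Each $A\times B$ lies in exactly one rectangle, so additivity gives
\[
\sum_v\mu_x(A_v)\otimes\nu_y(B_v)=\sum_{A,B}\mu_x(A)\otimes\nu_y(B)=1\otimes1 .
\]
This is (iii).

\step Suppose (iii). Let $V\subset\RR$ be the $\QQ$-span of $1$ and of the numbers $\alpha_\ell f_{t_\ell}(x)$ and $\beta_\ell g_{t_\ell}(y)$, and let $1,\zeta_1,\dots,\zeta_d$ be a basis of~$V$. Define a $\QQ$-linear map $\rho:V\to\Lambda$ by $\rho(1)=1$ and $\rho(\zeta_i)=\rd{\zeta_i}$. For each $\zeta\in V$, the mean of $\rho(\zeta)$ is $\zeta$, and $\|\rho(\zeta)-\zeta\|\to0$ as $N\to\infty$. So, for large $N$, the finitely many nonnegative numbers above all have positive images.

Take $R=\X\times\Sigma$, with $\mu_x$ the product of the Dirac mass at $x$ and the law of $\Sigma$, and take the labels
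\[
F_\ell(x,\sigma)=\rho\bigl(\alpha_\ell f_{t_\ell}(x)\bigr)\big|_\sigma,
\qquad G_\ell(y)=\rho\bigl(\beta_\ell g_{t_\ell}(y)\bigr),
\]
all of level~$0$. Conditions (C1), (C2) and (C4) are immediate. The identity~\eqref{eq:dehn} holds in the subspace $V\otimes_\QQ V$. Applying to it the $\QQ$-bilinear map $(\zeta,\zeta')\mapsto\rho(\zeta)|_\sigma\,\rho(\zeta')$ gives~(C3). Lemmas~\ref{le:cover} and~\ref{le:model} give~(ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:cross}]
We have $f_t(x)=P(t)(1+p_t\varphi(x))$, where $\varphi(1)=1/P(X=1)$ and $\varphi(0)=-1/P(X=0)$. Likewise, $g_t(y)=1+q_t\psi(y)$ with $\psi(0)\ne\psi(1)$.

In the commutative ring $\RR\otimes_\QQ\RR$, nonzero pure tensors are invertible. Set $\hat p_t=p_t\otimes1$, $\hat q_t=1\otimes q_t$ and $C_t=\sum_{\ell:\,t_\ell=t}(P(t)\alpha_\ell)\otimes\beta_\ell$. Taking differences in $x$ and in $y$, we see that~\eqref{eq:dehn} is equivalent to
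\begin{equation}
\label{eq:moments}
\sum_tC_t=1,\qquad\sum_tC_t\hat p_t=\sum_tC_t\hat q_t=\sum_tC_t\hat p_t\hat q_t=0 .
\end{equation}

\step Suppose that~\eqref{eq:moments} holds, and let $D_t=C_t\hat p_t\hat q_t$. Then $\sum D_t=\sum D_t/\hat p_t=\sum D_t/\hat q_t=0$. Eliminating $D_1$ gives
\[
D_2=-(\chi\otimes1)D_3=-(1\otimes\chi')D_3,
\]
where $\chi'$ is the cross-ratio formed with the~$q_t$. All the $C_t$ are therefore multiples of~$D_3$. Their sum is $1$, so $D_3$ is invertible and $\chi\otimes1=1\otimes\chi'$. This is impossible if $1$ and $\chi$ are linearly independent over~$\QQ$. So $\chi$ is rational.

\step Suppose that $\chi$ is rational. By admissibility, the numbers $P(t)$ solve the real version of~\eqref{eq:moments}. The same elimination, done in $\RR$, shows that $\chi'=\chi$ and that this real solution is unique. Set $(s_1,s_2,s_3)=(0,1,\chi)$ and
\[
(r_1,r_2,r_3)=\frac{(\chi-1,\,-\chi,\,1)}{\chi^2-\chi},\qquad
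A=\frac1{p_2}-\frac1{p_1},\qquad B=\frac1{q_2}-\frac1{q_1}.
\]
Here $\chi\notin\{0,1\}$ and $AB\ne0$ by the distinctness assumptions. We have $\sum r_t=\sum r_ts_t=0$ and $\sum r_ts_t^2=1$. Since $r_t$ and $s_t$ are rational, the tensors
\[
C_t=r_t\,\frac1{Ap_t}\otimes\frac1{Bq_t}
=r_t\Bigl(\frac1{Ap_1}+s_t\Bigr)\otimes\Bigl(\frac1{Bq_1}+s_t\Bigr)
\]
satisfy~\eqref{eq:moments}. By uniqueness of the real solution, $r_t/(ABp_tq_t)=P(t)$. Hence $C_t=(P(t)\alpha_t)\otimes\beta_t$, with $\alpha_t=|Bq_t|$ and $\beta_t=1/\alpha_t$. This is condition~(iii) of Theorem~\ref{th:finite}.
\end{proof}

\subsection{Revealing the intersection point reveals too much about a line}
\label{sec:proof3}

\subsubsection{Key lemma on dialogues}

Let $\xi_1$ and $\xi_2$ be independent countable random variables. Let the lines $X\in\X$ and $Y\in\Y$ of~\S\ref{sec:lines} be functions of $\xi_1$ and $\xi_2$ respectively, with arbitrary laws. A line $x\in\X$ is \emph{ordinary} if $\PP(X=x)\le\sqrt n/|\X|$, and likewise in~$\Y$.

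A \emph{dialogue} is a finite sequence of messages $M_1,\dots,M_d$. The messages before $M_i$ determine a speaker $s\in\{1,2\}$, and $M_i$ is a function of these messages and of~$\xi_s$. Let $p_i$ and $q_i$ be the laws of $X$ and $Y$ given $M_1,\dots,M_i$. Each history is a rectangle in $(\xi_1,\xi_2)$, obtained from the previous one by cutting the speaker's side. So $X$ and $Y$ are independent given the history, and each message changes at most one of the two laws.

\begin{lemma}
\label{le:dialogue}
For every dialogue, every point $\hat T$ computed from its messages, and every $\varepsilon\ge1/n$,
\[
\PP\bigl(\hat T\in X\cap Y,\ X\text{ and }Y\text{ ordinary},\ p_d(X)\le\varepsilon,\ q_d(Y)\le\varepsilon\bigr)\le15\,\varepsilon^{1/5}.
\]
\end{lemma}

\begin{proof}
We may suppose $\varepsilon\le1$. Let $m=\lceil\varepsilon^{-2/5}\rceil$ and $\eta=m^{-1/2}$. Then $m\le2\varepsilon^{-2/5}\le2n^{2/5}<n$. A line $x$ is \emph{light} at time $i$ if it is ordinary and $p_i(x)\le m^{-2}$. For a point $t$, let $\tilde p_i(t)$ be the $p_i$-mass of the light lines through~$t$. We define light lines in $\Y$, and $\tilde q_i(t)$, in the same way.

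We \emph{flag} $t$ at the first time when $\max(\tilde p_i(t),\tilde q_i(t))\ge\eta$. Each point lies on $|\X|/n$ lines of $\X$, so $\tilde p_0(t)\le n^{-1/2}<\eta$, and likewise for~$\tilde q_0$. Hence no point is flagged at time~$0$. When $t$ is flagged, only one law has just changed, so
\begin{equation}
\label{eq:flag}
\tilde p_i(t)+\tilde q_i(t)\ge\eta,\qquad
\tilde p_i(t)\,\tilde q_i(t)\le\eta\bigl(\tilde p_i(t)+\tilde q_i(t)\bigr).
\end{equation}
Let $t_1,t_2,\dots$ be the flagged points in chronological order, with ties broken by a fixed rule. Let $\tau_k$ be the stopping time at which $t_k$ is flagged, with $\tau_k=\infty$ if there is no such point.

\step First, we count the flagged points on the true lines. For $k\le m$, let $\Gamma_k$ be the event that $\tau_k<\infty$, that $t_k\in X$, and that $X$ is light at time~$\tau_k$. Define $\Gamma'_k$ in the same way with~$Y$. For $k<l$, the event $\Gamma_k\cap\Gamma_l$ forces $X$ to be the line through $t_k$ and~$t_l$. This line is known at time $\tau_l$ and must be light then, so $\PP(\Gamma_k\cap\Gamma_l)\le m^{-2}$. Every integer $Z\ge0$ satisfies $Z\le1+\binom Z2$. Therefore $\sum_k\PP(\Gamma_k)\le3/2$, and
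\[
\sum_{k\le m}\EE\bigl[\tilde p_{\tau_k}(t_k)+\tilde q_{\tau_k}(t_k);\ \tau_k<\infty\bigr]
=\sum_{k\le m}\bigl(\PP(\Gamma_k)+\PP(\Gamma'_k)\bigr)\le3 .
\]
With~\eqref{eq:flag} and the conditional independence at time $\tau_k$, this gives
\begin{equation}
\label{eq:two}
\PP(\tau_m<\infty)\le\frac3{\eta m}=3\eta,\qquad
\sum_{k\le m}\PP(\Gamma_k\cap\Gamma'_k)\le3\eta .
\end{equation}

\step Second, we treat the lines that do not stay light. Let $B_x$ be the event that $p_i(x)>m^{-2}$ for some~$i$. The maximal inequality for the martingale $p_i(x)$ gives $\PP(B_x)\le m^2p_0(x)$. Conditioning on all the messages, we get
\[
\sum_x\PP\bigl(X=x,\ B_x,\ p_d(x)\le\varepsilon\bigr)\le\varepsilon\sum_x\PP(B_x)\le\varepsilon m^2 .
\]
The same bound holds for~$Y$.

\step Third, suppose that both lines are light at all times and that $\hat T\in X\cap Y$. If $\hat T$ is flagged, then either $\tau_m<\infty$ or some $\Gamma_k\cap\Gamma'_k$ occurs. By~\eqref{eq:two}, this case has probability at most~$6\eta$. If $\hat T$ is never flagged, then $\tilde p_d(\hat T)\tilde q_d(\hat T)\le\eta^2$. Conditioning on the messages, we see that this case has probability at most~$\eta^2$.

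Altogether, the probability in the lemma is at most $2\varepsilon m^2+7\eta\le8\varepsilon^{1/5}+7\varepsilon^{1/5}$.
\end{proof}

\subsubsection{From models to dialogues}

\begin{proof}[Proof of Theorem~\ref{th:lines}]
We define ordinary lines with the marginals of $Q$, and we set $Q(\cdot\mid t)=0$ when $Q(t)=0$. For $\varepsilon\ge1/n$, let $E$ be the set of triples $(x,y,t)$ such that $t\in x\cap y$, both lines are ordinary, $Q(x\mid t)\le\varepsilon$ and $Q(y\mid t)\le\varepsilon$.

\step First, we bound $P_n(E)$. On each side, at most a fraction $n^{-1/2}$ of the lines are not ordinary. Among the $n/2$ lines of $\X$ through a point $t$, at most $1/\varepsilon$ have $Q(x\mid t)>\varepsilon$, and likewise in~$\Y$. Hence
\begin{equation}
\label{eq:PnE}
P_n(E)\ge1-2n^{-1/2}-4/(\varepsilon n).
\end{equation}
By Definition~\ref{de:realization}(b), in the realization of $Q$ the laws of $X$ and $Y$ given $U_W$ are their laws given~$T$. We take $\xi_1$ and $\xi_2$ as in~\S\ref{sec:freezing}.

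\step Second, suppose that the realization is sequential, and list the agents in an order compatible with the DAG. By induction, the decision of each agent of $\A_i$ is a function of $\xi_i$ and of the decisions of the earlier agents of~$W$. So the decisions of $W$ form a dialogue, and Lemma~\ref{le:dialogue} gives $Q(E)\le15\varepsilon^{1/5}$. With $\varepsilon=n^{-5/6}$ in~\eqref{eq:PnE}, we get $P_n(E)-Q(E)\ge1-21n^{-1/6}$.

\step Third, for a general realization, we build a dialogue that sometimes finds~$U_W$. We append to $\xi_1$ an independent uniform ordering $\pi$ of $W$, which is announced first. Starting from a fixed $v\in\U_W$, we go through $W$ in the order~$\pi$. For each $a$, the side to which $a$ belongs announces $\Phi_a(\omega,v)$, and this value replaces~$v_a$. Let $V$ be the final vector. Each side then announces whether $\Phi_a(\omega,V)=V_a$ for all its agents in~$W$.

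By Lemma~\ref{le:freezing}(a), this is a dialogue. By Lemma~\ref{le:freezing}(b), the event $\mathcal S$ that both final announcements are positive is $\{V=U_W\}$. For every $\omega$, at least one ordering leads to~$\mathcal S$. Indeed, as long as $v\ne U_W$, Lemma~\ref{le:freezing}(c) provides a wrong coordinate whose update makes it right, and we put this agent next. It has not been used before, since the updated coordinates are right. Once $v=U_W$, the remaining updates change nothing. Therefore $\PP(\mathcal S\mid\omega)\ge1/|W|!$.

\step Fourth, we compare the conditional laws. Let $\rho=\PP(\mathcal S\mid\pi,U_W)$. A successful transcript specifies exactly the event $\mathcal S$ and the values of $\pi$ and~$U_W$. Since $\pi$ is independent of $\omega$, we have, on $\mathcal S$,
\[
p_d(x)=\frac{\PP(X=x,\ \mathcal S\mid\pi,U_W)}{\rho}\le\frac{Q(x\mid T)}{\rho},
\]
and likewise for~$q_d$. For $\kappa\in(0,1]$, we have $\PP(\mathcal S,\ \rho<\kappa)=\EE[\rho;\ \rho<\kappa]\le\kappa$. We apply Lemma~\ref{le:dialogue} with $\hat T=\theta(V)$ and with $\varepsilon/\kappa$ in place of~$\varepsilon$:
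\[
\frac{Q(E)}{|W|!}\le\PP\bigl((X,Y,T)\in E,\ \mathcal S\bigr)\le\kappa+15\,(\varepsilon/\kappa)^{1/5}.
\]
With $\varepsilon=n^{-6/7}$ and $\kappa=n^{-1/7}$, this gives $Q(E)\le16\,|W|!\,n^{-1/7}$. By~\eqref{eq:PnE}, we have $P_n(E)\ge1-6n^{-1/7}$, and the first bound of the theorem follows.
\end{proof}

\section{Discussion}

For two finite sources, we have determined what topological separation implies about the total information carried by the conditioning set, when this information has a finite summary. Up to taking limits, it implies the conditional independence of~\cite{HDC} and nothing more. For strictly positive laws and for rational laws, no limit is needed. The models that show this become DAGs once one unobserved decision is fixed. So noncausal solvable models, although they form a larger class, realize no further positive or rational law.

Stronger conclusions need further assumptions. Finite decision sets give the arithmetic constraint of Theorem~\ref{th:finite}. A fixed order of play, or a bound on $|W|$, gives the quantitative constraints of Theorem~\ref{th:lines}. Our converse lets the model depend on the law, so it does not exclude further constraints for a given information structure, or on the individual decisions within~$W$.

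Two questions remain open. We do not know whether an admissible law that has zeros and fails the condition of Theorem~\ref{th:finite} always has an exact realization. We also do not know the smallest size of $W$ for $P_n$, which lies between order $\log n/\log\log n$ and the value $2n^2$ given by Lemma~\ref{le:model}.

\end{document}
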